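# The Rao–Nakra Sandwich Beam with One Boundary Control Removed: Minimal Times and the Rauzy Gasket

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Rao–Nakra sandwich beam with rotary inertia and dynamical boundary conditions. With $N-1\ge2$ stiff layers, it carries $N$ families of waves and has $N$ natural boundary controls. We switch off any one of them. For almost every choice of the coefficients, we determine the minimal time $T_+$ for exact controllability of sufficiently smooth states and the minimal time $T_-$ for approximate controllability. Both are computed from the round-trip times $\tau_1,\dots,\tau_N$ of the waves by the fully subtractive algorithm. In particular, almost every three-layer beam is controllable, in these senses, by any two of its three controls. In that case $T_\pm=(\tau_1+\tau_2+\tau_3\pm\delta)/2$, where $\delta\ge0$ vanishes precisely on a fractal set of speeds, the Rauzy gasket. The endpoints $T=T_\pm$ are left open.

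## 1. Introduction

### 1.1. Model formulation and control problems

A sandwich beam is made of stiff layers joined by thin compliant cores. In the model of Rao and Nakra [19] and its multilayer version [18], the shear in the cores couples the longitudinal displacements $u_1,\dots,u_{N-1}$ of the stiff layers to the common transverse displacement $w$. Let $N\ge3$ and put
$$y=(y_1,\dots,y_N)=(u_1,\dots,u_{N-1},w_x),\qquad s_l=-u_l+u_{l+1}+\alpha_lw_x\quad(1\le l\le N-2).$$
For $x\in(0,L)$ and $t>0$, we consider
$$
\begin{cases}
m_ju_{j,tt}-K_ju_{j,xx}+k_{j-1}s_{j-1}-k_js_j=0,&1\le j\le N-1,\\
mw_{tt}-m_Nw_{xxtt}+K_Nw_{xxxx}-\sum_l\alpha_lk_ls_{l,x}=0,\\
y(0,t)=0,\qquad w_{xxx}(0,t)=w(L,t)=0,\\
M_jy_{j,tt}(L,t)+K_jy_{j,x}(L,t)=f_j(t),&1\le j\le N.
\end{cases}\tag{1.1}
$$
The terms with $k_0$ and $k_{N-1}$ are absent. The coefficients $L,m,m_j,K_j,M_j,k_l,\alpha_l$ are positive constants. The controls are an axial force on each stiff layer and a bending moment. The wave speeds and round-trip times are
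$$c_j=\sqrt{K_j/m_j},\qquad \tau_j=2L/c_j.$$

Bautista, Capistrano-Filho, Chentouf, Sierra Fonseca and Límaco [4] study a three-layer beam ($N=3$) with three dynamical boundary controls, and they ask whether two controls could suffice. We take up this question for (1.1), which differs from their control system in two respects. We keep the rotary inertia $m_N>0$ of [18, 19]. We also pin the end $x=L$, so that the last dynamical condition concerns its rotation.

Fix $\iota\in\{1,\dots,N\}$ and impose
$$f_\iota\equiv0.$$
The remaining controls are $f=(f_j)_{j\in I}\in L^2(0,T)^{N-1}$, where $I=\{1,\dots,N\}\setminus\{\iota\}$.

**Problem $P_1$:** Can these controls bring every sufficiently smooth state to rest, and what is the minimal time?

**Problem $P_2$:** What is the minimal time after which the reachable states are dense?

### 1.2. Background and state of the art

With all $N$ controls and static boundary conditions, Özer and Hansen [18] proved exact controllability in the optimal time, which is set by the slowest wave. Hansen and Rajaram [13] studied simultaneous control of the layers by one scalar input, with a control time related to the sum of the travel times. For two connected bars, Ammari and Sini [1] recently obtained the sharp time with two forces and showed that one force never gives exact controllability in the energy space.

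For one-dimensional hyperbolic systems, the sharp times of Coron and Nguyen [8] and of Hu and Olive [14] concern the case where every incoming characteristic at one end is controlled. With an arbitrary number of controls and diagonal interior terms, Chitour, Fueyo, Mazanti and Sigalotti [7] bounded the minimal time by the sum of the travel times. Diophantine conditions and losses of derivatives are familiar from networks of strings [9], and Bézout identities were applied to such networks in [21]. To our knowledge, the minimal times in Problems $P_1$ and $P_2$ have not been determined, even for $N=3$.

Our answers use an algorithm known from other subjects. The fully subtractive algorithm appears in [17]. It also governs the extensions of the Fine–Wilf periodicity theorem [10] to three or more periods [6, 20], and our reduction step is modelled on those works. The principle that the branches of an irreducible dispersion relation cannot be excited independently goes back to John [15].

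### 1.3. Main results and outline

Define the symmetric matrix $G$ by $Gy\cdot y=\sum_lk_ls_l^2$, and write $\mu=\omega^2$ throughout. The squared wave numbers $z$ at frequency $\omega$ are the $N+1$ roots of
$$P(\omega,z)=\frac{z\det\big(\operatorname{diag}(p_1,\dots,p_N)+G\big)}{K_1\cdots K_N},\qquad p_j=K_jz-m_j\mu-\delta_{jN}\frac{m\mu}{z}.\tag{1.2}$$
We use the following assumptions.

- **(A1)** The times $\tau_1,\dots,\tau_N$ are linearly independent over $\mathbb Q$.
- **(A2)** Analytic continuation in $\omega$ realizes every permutation of the roots of $P(\omega,\cdot)$.
- **(A3)** No eigenfunction of the uncontrolled beam has $y_j(L)=0$ for all $j\in I$.
- **(A4)** $n\max_j\operatorname{dist}(n\tau_j/\tau_1,\mathbb Z)\to\infty$ as the integer $n$ tends to infinity.

Assumption (A3) is the Hautus condition, which is necessary for approximate controllability in any time.

**Proposition 1.1.** *For Lebesgue-almost every choice of the coefficients in (1.1), assumptions (A1)–(A4) hold for every $\iota$.*

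Start from $\tau^{(0)}=(\tau_1,\dots,\tau_N)$. Obtain $\tau^{(n+1)}$ by subtracting the smallest entry of $\tau^{(n)}$ from all its other entries. Under (A1), the entries remain positive and distinct. Set
$$t_n=\sum_{l<n}\min\tau^{(l)},\qquad \delta=\lim_{n\to\infty}\max\tau^{(n)},\qquad T_-=\lim_{n\to\infty}t_n,\qquad T_+=T_-+\delta.\tag{1.3}$$
Let $\mathcal H$ be the energy space and $\mathcal P$ the generator of the free dynamics, both defined in Section 2.

**Theorem 1.2.** *Assume (A1)–(A3).*

1. *If $T>T_+$, every finite sum of eigenvectors of $\mathcal P$ can be steered to zero in time $T$. If (A4) also holds, there is an integer $d$, depending on $T$ and the coefficients, such that any state in $D(\mathcal P^d)$ can be steered to any other state in $D(\mathcal P^d)$ in time $T$.*
2. *If $T<T_+$, no nonzero finite sum of eigenvectors can be steered to zero in time $T$. Moreover, the only control steering zero to zero in time $T$ is $f=0$.*

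Some loss of derivatives is unavoidable, since the map from controls to final states is compact.

**Theorem 1.3.** *Assume (A1)–(A3). The system is approximately controllable in $\mathcal H$ in every time $T>T_-$, and in no time $T<T_-$.*

Under these assumptions, the two thresholds depend only on $\tau_1,\dots,\tau_N$. In particular, it does not matter which control is removed. For three layers they have a geometric description. The *Rauzy gasket* is the projective set of nonzero $x\in[0,\infty)^3$ on which one can repeat forever, without producing a negative entry, the operation of subtracting the two smaller entries from the largest [2]. Its Hausdorff dimension lies strictly between $1$ and $2$ [3, 12].

**Corollary 1.4.** *Let $N=3$, assume (A1), and put $\Sigma=\tau_1+\tau_2+\tau_3$. Then*
$$T_\pm=\tfrac12(\Sigma\pm\delta).$$
*If some $\tau^{(n)}$ violates the triangle inequality, then $\delta$ is its largest entry minus the other two. Otherwise $\delta=0$. Thus $T_-=T_+$ if and only if $(\Sigma-2\tau_j)_{j=1}^3$ belongs to the Rauzy gasket.*

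Here are three cases, with the times relabelled so that $\tau_1<\tau_2<\tau_3$.

| Round-trip times | $T_-$ | $T_+$ |
|---|---|---|
| $\tau_3>\tau_1+\tau_2$ | $\tau_1+\tau_2$ | $\tau_3$ |
| $\tau_2+\tau_3<3\tau_1$ | $\tau_2+\tau_3-\tau_1$ | $2\tau_1$ |
| $(1,1+\beta,1/\beta)$, where $\beta+\beta^2+\beta^3=1$ | $1/(1-\beta)$ | $1/(1-\beta)$ |

Section 2 gives the functional setting and studies the dispersion relation. Section 3 reduces the uncontrolled boundary conditions, at high frequency, to one scalar equation with $N$ delays, and solves it by the algorithm (1.3). Theorems 1.2 and 1.3 are proved in Section 4, and Proposition 1.1 in Section 5. Section 6 lists open questions.

## 2. Well-posedness and the dispersion relation

### 2.1. The abstract control system

We use complex spaces. Real controls for real data are obtained by taking real parts. With $w(x)=-\int_x^Ly_N$, give $H=L^2(0,L)^N\times\mathbb C^N$ the norm
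$$\|(y,\eta)\|_H^2=m\|w\|^2+\sum_j\big(m_j\|y_j\|^2+M_j|\eta_j|^2\big).$$
Embed $V=\{y\in H^1(0,L)^N:y(0)=0\}$ in $H$ by $y\mapsto(y,y(L))$. This embedding is dense and compact. The coercive form
$$\|y\|_V^2=\sum_jK_j\|y_j'\|^2+\sum_lk_l\|s_l\|^2$$
defines a positive self-adjoint operator $\mathsf A$ with domain $V\cap H^2(0,L)^N$.

For $p\in\mathbb C^I$ put $Bp=(0,(p_j/M_j)_j)\in H$, where $p_\iota=0$. Integrating the beam equation from $0$ to $x$ shows that (1.1) is $y_{tt}+\mathsf Ay=Bf$. On $\mathcal H=V\times H$ this reads
$$U'=\mathcal PU+\mathcal Bf,\qquad \mathcal P(y,v)=(v,-\mathsf Ay),\qquad\mathcal Bp=(0,Bp).$$
The operator $\mathcal P$ is skew-adjoint with compact inverse, and $\mathcal B$ is bounded. Hence each $U_0\in\mathcal H$ and $f\in L^2$ give a unique solution in $C([0,T];\mathcal H)$.

Write the eigenvalues of $\mathcal P$ as $-i\nu$, with orthogonal eigenprojections $\Pi_\nu$. Put
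$$\widehat f(\omega)=\int e^{i\omega t}f(t)\,dt,\qquad\mathcal R(\omega)=(-i\omega-\mathcal P)^{-1}.$$
By Duhamel's formula, $f$ steers $U_0$ to zero if and only if
$$\Pi_\nu\big(U_0+\mathcal B\widehat f(\nu)\big)=0\quad\text{for all }\nu.\tag{2.1}$$
Assumption (A3) says that each $\Pi_\nu\mathcal B$ maps onto $\Pi_\nu\mathcal H$.

### 2.2. The system in the frequency domain

Add the unknown $y_0(x)=-\int_0^xw$ and write $Y=(y_0,\dots,y_N)$. Define the matrix $Q(\omega)$ and the boundary functionals $\ell_j$ by
$$(QY)_0=y_N,\qquad K_j(QY)_j=\mu m_jy_j-(Gy)_j+\delta_{jN}\mu my_0,$$
$$\ell_0Y=y_0'(L),\qquad\ell_jY=K_jy_j'(L)-M_j\mu y_j(L)\qquad(1\le j\le N).$$
The equation $(-i\omega-\mathcal P)(y,v)=U+\mathcal Bp$ is equivalent to
$$Y''+QY=J_U,\qquad Y(0)=0,\qquad\ell_jY=p_j+\zeta_{U,j}\quad(0\le j\le N).\tag{2.2}$$
Here $p_0=p_\iota=\zeta_{U,0}=0$. The source $J_U\in L^2(0,L)^{N+1}$ and the numbers $\zeta_{U,j}$ are linear in $U$ and affine in $\omega$.

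When $U=0$, we have $Y=S(x,\omega)g$, where $g=Y'(0)$ and $S=\sin(x\sqrt Q)/\sqrt Q$ is entire in $\omega$. We abbreviate $\ell_j(Sg)$ to $\ell_jg$, and put $Cg=(\ell_jg)_{j\in I}$. The traces $Y'(0)$, $Y(L)$ and $Y'(L)$ are bounded on $D(\mathcal P)$. Denote the first by $\Gamma$.

A Schur complement gives $\det(z-Q)=P(\omega,z)$. For real $\omega\ne0$, the matrix $Q$ is self-adjoint for the weight $W=\operatorname{diag}(m\mu,K_1,\dots,K_N)$. If $G'$ is the upper left $(N-1)\times(N-1)$ block of $G$, then
$$P(\omega,0)=-\frac{m\mu}{K_1\cdots K_N}\det\big(G'-\mu\operatorname{diag}(m_1,\dots,m_{N-1})\big).\tag{2.3}$$

**From here to the end of Section 4, we assume (A1)–(A3).** Let $\mathbb K$ be the field of germs that are meromorphic at $\omega=\infty$.

We have $Q/\mu=Q_1+Q_0/\mu$, where $Q_1$ is triangular with the distinct eigenvalues $0,c_1^{-2},\dots,c_N^{-2}$. The roots $z_0,\dots,z_N$ of $P$ are therefore even elements of $\mathbb K$, real on the real axis. Using (2.3) to compute $z_0(\infty)$, we can choose square roots
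$$\xi_0=i\sqrt{m/m_N}+O(\omega^{-2}),\qquad \xi_j=\omega/c_j+O(\omega^{-1})\quad(j\ge1).\tag{2.4}$$
For $j\ge1$, $\xi_j$ is odd and real on the real axis.

**Lemma 2.1.** *For every permutation $\pi$ of $\{0,\dots,N\}$ and all signs $\epsilon_j$, there is a loop in the $\omega$-plane along which each $\xi_j$ continues to $\epsilon_j\xi_{\pi(j)}$.*

*Proof.* The matrix $G'$ is nonnegative and tridiagonal, with nonzero entries next to the diagonal. Thus the largest root $\mu_*$ of the determinant in (2.3) is positive and simple. By Rellich's theorem [16, Ch. II], the eigenvalues of the analytic symmetric family $W^{1/2}QW^{-1/2}$ can be chosen holomorphic near $\sqrt{\mu_*}$. Their product has a simple zero there, so exactly one of them vanishes, and it does so to first order. A small loop around this point changes the sign of one $\xi_j$ and fixes the others. By (A2), its conjugates give every single sign change, and the lemma follows. ∎

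Choose a column $e(\omega,z)$ of the adjugate of $z-Q$ with $e(\omega,z_0)\not\equiv0$. Its entries are real polynomials in $(\mu,z)$. By Lemma 2.1, each $e_j=e(\omega,z_j)$ is a nonzero eigenvector of $Q$. Hence
$$E=(e_0,\dots,e_N)\in GL_{N+1}(\mathbb K).$$
No component $e_{j,l}$ vanishes identically, since otherwise continuation would make a whole row of $E$ vanish.

## 3. A scalar equation with $N$ delays

### 3.1. Function spaces

For $s,t\in\mathbb R$, let $\mathcal W[s,t]$ consist of the germs $F$, holomorphic for large finite $|\omega|$, such that for some $c$ and $d$,
$$|F(\omega)|\le c|\omega|^d\begin{cases}e^{-s\operatorname{Im}\omega},&\operatorname{Im}\omega\ge0,\\e^{-t\operatorname{Im}\omega},&\operatorname{Im}\omega\le0.\end{cases}$$
Define $\mathcal W^*[s,t]$ in the same way, but only in the region $|\operatorname{Im}\omega|\ge1$. We use the same notation for vectors and matrices.

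These are vector spaces over $\mathbb K=\mathcal W[0,0]$. They grow when $s$ decreases or $t$ increases, and the endpoints add under multiplication. For $s\le t$, the Paley–Wiener–Schwartz theorem identifies the entire elements of $\mathcal W[s,t]$ with the transforms of distributions supported in $[s,t]$. Moreover,
$$\mathcal W[s,t]=\{0\}\quad\text{if }t<s.\tag{3.1}$$
Indeed, $e^{-i\omega(s+t)/2}F$ then belongs to $\mathbb K$ and decays exponentially on the imaginary axis.

A *phase of length* $\tau>0$ is a function $X=\chi e^{i\tau\omega}$, where $\chi\in\mathbb K$ and $|\chi|=1$ on the real axis. We can write $X=e^{i\theta}$, where $\theta=\tau\omega+\theta_0+O(\omega^{-1})$ is real on the real axis. The large zeros $\omega_k$ of $X-1$ are therefore real, simple and uniformly separated, and $|X'(\omega_k)|\to\tau$.

**Lemma 3.1.** *Let $X$ be a phase of length $\tau$.*

1. *If $F\in\mathcal W[s,t]$ vanishes at all large $\omega_k$, then $F/(X-1)\in\mathcal W[s,t-\tau]$. The same holds in $\mathcal W^*$ without any vanishing condition.*
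2. *If $(v_k)$ has polynomial growth, there is $F\in\mathcal W[0,\tau]$ with $F(\omega_k)=v_k$ for all large $|k|$.*

*Proof.* Outside small discs of fixed radius around the zeros, $|X-1|$ is comparable to $\max(1,e^{-\tau\operatorname{Im}\omega})$. Together with the maximum principle in those discs, this gives (1). For (2), take $d$ large and set
$$F(\omega)=\omega^d\sum_k\frac{v_k}{\omega_k^dX'(\omega_k)}\,\frac{X(\omega)-1}{\omega-\omega_k}.$$
The last quotient is $O(\max(1,e^{-\tau\operatorname{Im}\omega}))$, uniformly in $k$. ∎

The next lemma turns germs at infinity into entire functions.

**Lemma 3.2.** *Let the square matrix $\Phi$ and the vector $v$ be holomorphic near $\{R\le|\omega|<\infty\}$, with $\Phi$ invertible on $|\omega|=R$. There are an invertible matrix $\Xi$ and a vector $\kappa$, holomorphic in that region and with entries in $\mathbb K$, such that $\Phi\Xi$ and $v-\Phi\kappa$ extend to entire functions.*

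*Proof.* Birkhoff's theorem [5, 11] gives a factorization $\Phi=\Phi_+\operatorname{diag}(\omega^{n_j})\Phi_-$ near the circle, with $n_j\in\mathbb Z$. Here $\Phi_+$ is holomorphic and invertible on the closed disc, and $\Phi_-$ is so on its closed exterior, including $\infty$. Take $\Xi=\Phi_-^{-1}\operatorname{diag}(\omega^{-n_j})$. Let $v_-$ be the negative part of the Laurent series of $\Phi_+^{-1}v$ on the circle, and take $\kappa=\Xi v_-$. ∎

### 3.2. Reduction of the boundary conditions

Write $g=\sum_{j=0}^Na_je_j$, so that
$$Y=Sg=\sum_{j=0}^Na_je_j\frac{\sin\xi_jx}{\xi_j}.\tag{3.2}$$
The two uncontrolled boundary functionals take the values
$$b_j:=\ell_0e_j=e_{j,0}\cos\xi_jL,\qquad h_j:=\ell_\iota e_j=e_{j,\iota}\Big(K_\iota\cos\xi_jL-M_\iota\mu\frac{\sin\xi_jL}{\xi_j}\Big).$$
By (2.4), $b_0,h_0\in\mathbb K$ and $b_0\ne0$. For $j\ge1$, put
$$D_j=h_j-\frac{h_0}{b_0}b_j=\gamma_j\cos\xi_jL-\beta_j\sin\xi_jL,$$
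where
$$\gamma_j=K_\iota e_{j,\iota}-\frac{h_0}{b_0}e_{j,0},\qquad\beta_j=\frac{M_\iota\mu e_{j,\iota}}{\xi_j}.$$
Both coefficients belong to $\mathbb K$ and are real on the real axis. The first is even, and the second is odd and nonzero. Thus $D_j=d_j(X_j-1)$, with
$$d_j=-\tfrac12(\gamma_j-i\beta_j)e^{-i\xi_jL},\qquad X_j=-\frac{\gamma_j+i\beta_j}{\gamma_j-i\beta_j}e^{2i\xi_jL}.$$

We will use three properties of these functions.

- **(X1)** $X_j$ is a phase of length $\tau_j$. Since $X_j(-\omega)=1/X_j(\omega)$, we have $X_j=\pm e^{i\tau_j\omega}(1+O(\omega^{-1}))$.
- **(X2)** A nonzero Laurent polynomial in $X_1,\dots,X_N$ is a nonzero function of $\omega$. Indeed, by (A1), its monomials have distinct exponential rates on the imaginary axis.
- **(X3)** Along a loop from Lemma 2.1 with $\pi(0)=0$, the functions $e_j,b_j,D_j,X_j$ continue to $e_{\pi(j)},b_{\pi(j)},D_{\pi(j)},X_{\pi(j)}^{\epsilon_j}$.

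For any phases $X=(X_1,\dots,X_N)$ of lengths $\tau_1,\dots,\tau_N$, and any $T\in\mathbb R$, define
$$\sigma_X(A)=\sum_{j=1}^NA_j(X_j-1),\qquad\mathcal E_T(X)=\prod_{j=1}^N\mathcal W[0,T-\tau_j].$$
Define $\mathcal E_T^*(X)$ in the same way with $\mathcal W^*$. Finally, put $A(g)=(d_ja_j)_{j=1}^N$.

**Lemma 3.3.** *Let $r_0,r_\iota\in\mathcal W[0,T]$. The map $g\mapsto A(g)$ is a bijection from the solutions of $\ell_0g=r_0$, $\ell_\iota g=r_\iota$ onto the solutions of*
$$\sigma_X(A)=r_\iota-(h_0/b_0)r_0.$$
*For such solutions, $Y(L),Y'(L)\in\mathcal W[0,T]$ if and only if $A(g)\in\mathcal E_T(X)$. The same holds for the starred spaces.*

*Proof.* The first equation determines $a_0=(r_0-\sum_{j\ge1}b_ja_j)/b_0$. Substituting this in the second gives the scalar equation.

By (3.2), the two traces belong to $\mathcal W[0,T]$ exactly when all the functions $a_je^{\pm i\xi_jL}$ do. For $j\ge1$ this means that $A_j$ and $X_jA_j$ belong to $\mathcal W[0,T]$, that is, $A_j\in\mathcal W[0,T-\tau_j]$. The condition for $j=0$ then follows from the formula for $a_0$. ∎

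### 3.3. The subtractive algorithm

**Lemma 3.4.** *The limits in (1.3) are finite, at least two entries of $\tau^{(n)}$ tend to zero, and $t_n+\max\tau^{(n)}$ is nondecreasing with limit $T_+$.*

*Proof.* The entries are nonincreasing, and one step lowers their sum by $(N-1)\min\tau^{(n)}$. So the minima are summable. If only one entry tended to zero, it would eventually always be the smallest. It would then be constant and positive, a contradiction. Finally, one step lowers the maximum by at most $\min\tau^{(n)}$. ∎

*Proof of Corollary 1.4.* Lemma 3.4 uses only (A1). For $N=3$, it shows that $\tau^{(n)}$ tends to $(0,0,\delta)$, up to order. Hence $\Sigma=2T_-+\delta$.

Put $x_j^{(n)}=\sum_l\tau_l^{(n)}-2\tau_j^{(n)}$. One step subtracts the two smaller entries of $x^{(n)}$ from the largest, and $x^{(n)}$ tends to $(\delta,\delta,-\delta)$. A negative entry never changes again, so it equals $-\delta$. If no entry is ever negative, then $\delta=0$. ∎

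We now run the algorithm on the phases. At each step, divide all the other phases by the shortest one. This produces phases $X^{(n)}$ of lengths $\tau^{(n)}$, related to $X$ by an invertible monomial change of variables.

**Proposition 3.5.** *There are matrices $\Lambda_n$ of determinant one, whose entries are Laurent polynomials in $X$ with nonnegative coefficients, such that for every $T\in\mathbb R$:*

1. *$\sigma_{X^{(n)}}(\Lambda_nA)=\sigma_X(A)$, as an algebraic identity;*
2. *$\Lambda_n^{-1}\mathcal E_{T-t_n}(X^{(n)})\subset\mathcal E_T(X)$;*
3. *if $A\in\mathcal E_T(X)$ and $\sigma_X(A)=0$, then $\Lambda_nA\in\mathcal E_{T-t_n}(X^{(n)})$. The same holds for $\mathcal E^*$.*

*Proof.* It suffices to treat one step. Suppose that $\tau_1$ is the smallest length, so that $X_1'=X_1$ and $X_j'=X_j/X_1$ for $j\ge2$. Define
$$A_1'=A_1+\sum_{j\ge2}X_j'A_j,\qquad A_j'=A_j\quad(j\ge2).$$
The identity $X_j-1=(X_j'-1)+X_j'(X_1-1)$ gives (1).

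For $j\ge2$, the spaces $\mathcal E_T(X)$ and $\mathcal E_{T-\tau_1}(X')$ impose the same condition on the $j$th component. This condition implies $X_j'A_j\in\mathcal W[\tau_j-\tau_1,T-\tau_1]$. If also $A_1'\in\mathcal W[0,T-2\tau_1]$, then $A_1\in\mathcal W[0,T-\tau_1]$. This proves (2).

Under the hypotheses of (3),
$$A_1'(X_1-1)=-\sum_{j\ge2}A_j(X_j'-1)\in\mathcal W[0,T-\tau_1].$$
Lemma 3.1 gives $A_1'\in\mathcal W[0,T-2\tau_1]$. The starred case is identical. ∎

Let $\mathbf 1_j$ denote the coordinate vectors. For $j\ne l$, the vector
$$R^{jl}=\Lambda_n^{-1}\big((X_l^{(n)}-1)\mathbf 1_j-(X_j^{(n)}-1)\mathbf 1_l\big)\tag{3.3}$$
satisfies $\sigma_X(R^{jl})=0$. It belongs to $\mathcal E_T(X)$ whenever $T\ge t_n+\tau_j^{(n)}+\tau_l^{(n)}$.

**Proposition 3.6.** *Let $T>T_+$. Then $\mathcal E_T(X)$ contains $N-1$ solutions of $\sigma_X(A)=0$ that are linearly independent at generic $\omega$. If (A4) holds, then $\sigma_X$ maps $\mathcal E_T(X)$ onto $\mathcal W[0,T]$.*

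*Proof.* By Lemma 3.4, we can choose $n$ with
$$T-t_n\ge\min\tau^{(n)}+\max\tau^{(n)}.\tag{3.4}$$
Suppose that $\tau_1^{(n)}$ is the minimum. The vectors $R^{1l}$, $l\ge2$, prove the first assertion.

Assume (A4). Then $\sum_j|X_j(\omega)-1|\ge1/|\omega|$ for large real $\omega$. Otherwise (X1) would give, along a sequence, integers $n_j$ with $\tau_j\omega=\pi n_j+O(1/|\omega|)$. We would then have $n_1\tau_j/\tau_1=n_j+O(1/|n_1|)$, contrary to (A4). Each $X_j$ is a monomial in the phases $X^{(n)}$, which have modulus one on the real axis. Consequently, for some $c>0$,
$$\sum_j|X_j^{(n)}(\omega)-1|\ge c/|\omega|\quad\text{for large real }\omega.$$

Let $r\in\mathcal W[0,T-t_n]$. At the zeros of $X_1^{(n)}-1$, prescribe the values
$$A_j=\frac{r\,\overline{(X_j^{(n)}-1)}}{\sum_{l\ge2}|X_l^{(n)}-1|^2}\qquad(j\ge2).$$
They have polynomial growth, so Lemma 3.1 interpolates them by functions $A_j\in\mathcal W[0,\tau_1^{(n)}]$. Put
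$$A_1=\frac{r-\sum_{j\ge2}A_j(X_j^{(n)}-1)}{X_1^{(n)}-1}.$$
By Lemma 3.1 and (3.4), $A\in\mathcal E_{T-t_n}(X^{(n)})$. This proves surjectivity at stage $n$.

It remains to pass from stage $l+1$ back to stage $l$. Let $Z$ be the shortest phase at stage $l$, and let $\rho$ be its length. Since $\rho$ is an entry of $\tau^{(l+1)}$, Lemma 3.4 gives $\rho\le T-t_{l+1}$. By Lemma 3.1, every $r\in\mathcal W[0,T-t_l]$ can be written as
$$r=r'+(Z-1)r'',\qquad r'\in\mathcal W[0,\rho],\quad r''\in\mathcal W[0,T-t_l-\rho].$$
The second term is in the required range. The first is in the range at stage $l+1$, and hence at stage $l$ by Proposition 3.5. ∎

## 4. Controllability results

### 4.1. Exact controllability for $T>T_+$

*Proof of Theorem 1.2(1).* Fix $T'\in(T_+,T)$. Let $\mathcal X$ be a finite sum of eigenspaces of $\mathcal P$ or, if (A4) holds, all of $\mathcal H$. Let $U_0\in\mathcal X$.

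**Step 1: high frequencies.** We find $F_\infty\in\mathcal W[0,T']$ such that
$$\Pi_\nu(U_0+\mathcal BF_\infty(\nu))=0\quad\text{for all large }|\nu|.\tag{4.1}$$
For a finite sum of eigenvectors, take $F_\infty=0$. Otherwise, put $U_1=e^{T'\mathcal P/2}U_0$ and
$$Y_1(x)=e^{i\omega T'/2}\int_0^xS(x-x',\omega)J_{U_1}(x')\,dx',\qquad r_j=e^{i\omega T'/2}\zeta_{U_1,j}-\ell_jY_1.$$
Since $T'\ge\max_j\tau_j$, formulas (2.4) and (3.2) show that $r_j\in\mathcal W[0,T']$.

Lemma 3.3 and Proposition 3.6 give $g$ such that $\ell_0g=r_0$, $\ell_\iota g=r_\iota$ and
$$F_\infty:=(\ell_jg-r_j)_{j\in I}\in\mathcal W[0,T'].$$
Then $Y_1+Sg$ solves (2.2) with $U=e^{i\omega T'/2}U_1$ and $p=F_\infty(\omega)$. Solvability at $\omega=\nu$ implies $\Pi_\nu(U+\mathcal Bp)=0$, which is (4.1).

**Step 2: low frequencies.** By Lemma 3.3, the homogeneous solutions in Proposition 3.6 correspond to vectors $g^1,\dots,g^{N-1}$ annihilated by $\ell_0$ and $\ell_\iota$. Set
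$$\Phi=(Cg^1,\dots,Cg^{N-1})\in\mathcal W[0,T'].$$
As in Step 1, $\Pi_\nu\mathcal B\Phi(\nu)=0$ for large $|\nu|$. Also $\det\Phi\not\equiv0$, because (2.2) is uniquely solvable for nonreal $\omega$.

Choose a large circle $|\omega|=R$ that passes through no $\nu$ and no zero of $\det\Phi$. By (A3), there is a vector polynomial $F_0$ with $\Pi_\nu(U_0+\mathcal BF_0(\nu))=0$ for $|\nu|<R$. Put $\varpi(\omega)=\prod_{|\nu|<R}(\omega-\nu)$, and apply Lemma 3.2 to $\Phi/\varpi$ and $(F_\infty-F_0)/\varpi$. We obtain $\kappa$ such that
$$F=F_\infty-\Phi\kappa\in\mathcal W[0,T']$$
is entire and agrees with $F_0$ at every $\nu$ with $|\nu|<R$. Thus $F=\widehat f$ for a distribution $f$ that is supported in $[0,T']$ and satisfies (2.1).

**Step 3: square-integrable controls.** For $d\in\mathbb N$, consider the set of $U_0\in\mathcal X$ that admit such an $f$ with $\|f\|_{H^{-d}(\mathbb R)}\le d$. These sets cover $\mathcal X$, and they are closed by weak compactness. By Baire's theorem and linearity, there is one $d$ such that every $U_0\in\mathcal X$ admits an $f\in H^{-d}(\mathbb R)$.

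Let $\varphi$ be the $d$-fold convolution power of $e^t1_{[0,\varepsilon]}(t)$, where $d\varepsilon<T-T'$. On the real axis, $|\widehat\varphi(\omega)|$ is comparable to $(1+|\omega|)^{-d}$. If $U_0\in\mathcal X\cap D(\mathcal P^d)$, then $\sum_\nu\widehat\varphi(\nu)^{-1}\Pi_\nu U_0$ belongs to $\mathcal X$. Let $f\in H^{-d}$ be its control. Then $\varphi*f\in L^2(0,T)^{N-1}$ satisfies (2.1) for $U_0$.

To reach a target $U_T$, steer $U_0-e^{-T\mathcal P}U_T$ to zero. ∎

### 4.2. Lack of null controllability for $T<T_+$

*Proof of Theorem 1.2(2).* Suppose that $f$ steers a finite sum of eigenvectors, possibly zero, to zero. We must show that $f=0$.

Convolve $f$ with a smooth function of small support. Then apply a differential operator whose symbol vanishes at the finitely many frequencies of the initial state. Both operations are injective on compactly supported functions. By (2.1), after increasing $T$ slightly, we may therefore assume that $f\in C_c^\infty(0,T)$ steers zero to zero.

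The trajectory is then continuous in $D(\mathcal P)$ and supported in $[0,T]$. Its transform gives $Y=Sg$ with $g$ entire and
$$\ell_0g=\ell_\iota g=0,\qquad Cg=\widehat f,\qquad Y(L),Y'(L)\in\mathcal W[0,T].$$
Choose $n$ with $T<t_n+\max\tau^{(n)}$. By Lemma 3.3, Proposition 3.5(3) and (3.1), one component of $\Lambda_nA(g)$ vanishes. Let $\lambda_j(X)$, $j\in J$, be the nonzero entries of the corresponding row of $\Lambda_n$. The set $J$ is nonempty, and $\lambda_j(1,\dots,1)>0$ because the coefficients are nonnegative.

We have $A_j=a_jD_j/(X_j-1)$. Since $g$ is entire, sign changes of the $\xi_l$ leave $a_jD_j$ unchanged. By (X3),
$$\sum_{j\in J}\frac{\lambda_j(X_1^{\epsilon_1},\dots,X_N^{\epsilon_N})}{X_j^{\epsilon_j}-1}\,a_jD_j=0\qquad\text{for all }\epsilon\in\{\pm1\}^N.\tag{4.2}$$

Regard the coefficients of this linear system as rational functions of independent variables. Substitute $X_j=e^{\eta}$ for all $j$, multiply by $\eta$ and let $\eta\to0$. The limit matrix $(\epsilon_j\lambda_j(1,\dots,1))_{\epsilon,j}$ has rank $|J|$. So some maximal minor is a nonzero rational function, and by (X2) it is a nonzero function of $\omega$.

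It follows from (4.2) that $a_j\equiv0$ for $j\in J$. By Lemma 2.1, $a_j$ continues to each of $a_0,\dots,a_N$. Hence $g=0$ and $f=0$. ∎

### 4.3. Approximate controllability for $T>T_-$

*Proof of the first assertion of Theorem 1.3.* Suppose that $U_*$ is orthogonal to $e^{-t\mathcal P}\mathcal Bp$ for all $t\in[0,T]$ and all $p$. We must show that $U_*=0$. Define a row vector $F$, meromorphic on $\mathbb C$, by
$$F(\omega)p=\langle\mathcal R(\omega)\mathcal Bp,U_*\rangle.$$
By (A3), applied to its residues, it suffices to prove that $F\equiv0$.

**Step 1: one exact relation.** In the upper half-plane, $\mathcal R(\omega)=\int_0^\infty e^{i\omega t}e^{t\mathcal P}dt$. In the lower half-plane, $\mathcal R(\omega)=-\int_{-\infty}^0e^{i\omega t}e^{t\mathcal P}dt$. Therefore $|\operatorname{Im}\omega|\,|F(\omega)|$ obeys the bounds that define $\mathcal W[0,-T]$.

By Lemma 3.4, one of the vectors (3.3), call it $R$, belongs to $\mathcal E_{T_0}(X)$ for some $T_0<T$. Let $g_R$ correspond to it under Lemma 3.3, with $r_0=r_\iota=0$. Then $Cg_R\in\mathcal W[0,T_0]$, and $\Pi_\nu\mathcal BCg_R(\nu)=0$ for large $|\nu|$. The simple poles of $F$ therefore cancel in $h=FCg_R$, which is holomorphic for large $|\omega|$.

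The function $h$ obeys the bounds of $\mathcal W[0,T_0-T]$, up to a factor $1/|\operatorname{Im}\omega|$. To remove this factor, apply the maximum principle to $((\omega-x)^2-4)h(\omega)$ on the discs $|\omega-x|\le2$, with $x$ real and large. On their boundaries, $|(\omega-x)^2-4|=4|\operatorname{Im}\omega|$. Now (3.1) gives $h=0$.

Put
$$\psi_j=\frac{FC\big(e_j-(b_j/b_0)e_0\big)}{D_j}\qquad(1\le j\le N).$$
Every $g$ with $\ell_0g=0$ satisfies
$$FCg=\sum_j\psi_jA_j(g)(X_j-1).\tag{4.3}$$
With the Laurent polynomials $\Theta_j(X)=R_j(X)(X_j-1)$, the identity $h=0$ reads $\sum_j\psi_j\Theta_j(X)=0$.

**Step 2: its analytic continuations.** Since $F$ is single-valued, (X3) yields
$$\sum_j\psi_{\pi(j)}\,\Theta_j\big(X_{\pi(1)}^{\epsilon_1},\dots,X_{\pi(N)}^{\epsilon_N}\big)=0\tag{4.4}$$
for all permutations $\pi$ of $\{1,\dots,N\}$ and all signs. Each row of this linear system in $\psi$ sums to zero. We claim that the system has rank $N-1$.

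Treat $X_j=e^{x_j}$ as independent variables. By (3.3), $R=\Omega x+O(|x|^2)$ with a nonzero matrix $\Omega$. Since $\sum_j\Theta_j=0$, this matrix is antisymmetric. The quadratic part of the row $(\pi,\epsilon)$ is
$$\sum_{j,l}\epsilon_j\epsilon_l\,\Omega_{jl}\,x_{\pi(j)}x_{\pi(l)}\,\mathbf 1_{\pi(j)}.$$
Fix $j,l$ with $\Omega_{jl}\ne0$. Multiplying by $\epsilon_j\epsilon_l$ and averaging over the signs gives
$$\Omega_{jl}\,x_{\pi(j)}x_{\pi(l)}\big(\mathbf 1_{\pi(j)}-\mathbf 1_{\pi(l)}\big).$$
If no entry of $x$ is zero, these vectors span a space of dimension $N-1$ as $\pi$ varies. So some minor of order $N-1$ is a nonzero Laurent polynomial, and (X2) proves the claim.

Hence $\psi_1=\dots=\psi_N$. For large nonreal $\omega$ and any $p$, the vector $g=\Gamma\mathcal R(\omega)\mathcal Bp$ satisfies $\ell_0g=\ell_\iota g=0$ and $Cg=p$. At generic such $\omega$, (4.3) gives $Fp=\psi_1\sigma_X(A(g))=0$. Thus $F\equiv0$. ∎

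### 4.4. Lack of approximate controllability for $T<T_-$

*Proof of the second assertion of Theorem 1.3.* Choose $n$ and $\varepsilon>0$ with $T+\varepsilon<t_n$. For nonreal $\omega$, put $g_p(\omega)=\Gamma\mathcal R(\omega)\mathcal Bp$.

When $|\operatorname{Im}\omega|\ge1$, the norm of $\mathcal R(\omega):\mathcal H\to D(\mathcal P)$ is $O(|\omega|)$. Lemma 3.3 therefore gives $A(g_p)\in\mathcal E_0^*(X)$ and $\sigma_X(A(g_p))=0$. By Proposition 3.5(3),
$$\Lambda_nA(g_p)\in\mathcal W^*[0,-t_n].\tag{4.5}$$

The matrix of the map $g\mapsto(\ell_0g,\Lambda_nA(g))$ is invertible for large $|\omega|$, since $b_0$ and the $d_j$ do not vanish there. Its entries grow polynomially in horizontal strips. Apply Lemma 3.2 to its transpose. We obtain $N+1$ entire row vectors, independent at generic $\omega$, each of which is a $\mathbb K$-linear combination of its rows.

Since $g_p\ne0$ for $p\ne0$, one of these row vectors, call it $q$, has the property that
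$$\lambda(\omega)p:=q(\omega)g_p(\omega)$$
defines a nonzero function $\lambda$ in the upper half-plane. This function is holomorphic off the real axis. By (4.5) and $\ell_0g_p=0$, it belongs to $\mathcal W^*[0,-t_n]$.

Take a nonzero $\varphi\in C_c^\infty(0,\varepsilon)$ and define
$$\mathcal F(U)=\Big(\int_{\operatorname{Im}\omega=1}-\int_{\operatorname{Im}\omega=-1}\Big)\widehat\varphi(\omega)\,q(\omega)\,\Gamma\mathcal R(\omega)U\,d\omega.$$
This is a bounded linear functional on $\mathcal H$. For fixed $t$, the function $\mathcal R(\omega)(e^{-t\mathcal P}-e^{i\omega t})\mathcal Bp$ is entire with values in $D(\mathcal P)$, and it grows polynomially in the strip $|\operatorname{Im}\omega|\le1$. Cauchy's theorem gives
$$\mathcal F(e^{-t\mathcal P}\mathcal Bp)=\big(\phi_+(t)-\phi_-(t)\big)p,\qquad \phi_\pm(t)=\int_{\operatorname{Im}\omega=\pm1}e^{i\omega t}\widehat\varphi\,\lambda\,d\omega.$$

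Moving the upper line to $+i\infty$ shows that $\phi_+(t)=0$ for $t>0$. Moving the lower line to $-i\infty$ shows that $\phi_-(t)=0$ for $t<t_n-\varepsilon$. Hence the states reachable from zero in time $T$ lie in $e^{T\mathcal P}\ker\mathcal F$.

The supports of $\phi_+$ and $\phi_-$ are disjoint, and $\phi_+\not\equiv0$ by uniqueness of the Fourier transform. So $\mathcal F\ne0$, and the reachable states are not dense. ∎

## 5. Genericity of the assumptions

We now prove Proposition 1.1. Assumption (A1) excludes a null set. In a bounded region, the ratios $(\tau_j/\tau_1)_{j\ge2}$ for which $\max_j\operatorname{dist}(n\tau_j/\tau_1,\mathbb Z)\le c/n$ form a set of measure $O(n^{1-N})$. Since $N\ge3$, the Borel–Cantelli lemma gives (A4) almost everywhere. The next two lemmas and Fubini's theorem complete the proof.

**Lemma 5.1.** *Suppose that the speeds are distinct, that $G_{jN}\ne0$ for $j<N$, and that the numbers*
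$$\mu_0=-\frac{4K_Nm}{m_N^2},\qquad\mu_j=\frac{mc_j^4}{K_N-m_Nc_j^2}\quad(1\le j<N)$$
*are distinct. If every $k_l$ is replaced by $\varepsilon k_l$, then (A2) holds for all but finitely many $\varepsilon>0$.*

The hypotheses of this lemma exclude only a null set of coefficients.

*Proof.* First let $\varepsilon$ be small. At $\varepsilon=0$, the roots of $P$ are $z_j=\mu/c_j^2$ for $1\le j<N$, together with the two roots $z_0,z_N$ of $K_Nz^2-m_N\mu z-m\mu$. A small loop around $\sqrt{\mu_0}$ exchanges $z_0$ and $z_N$ and fixes the other roots. This persists for small $\varepsilon$.

Let $1\le j<N$. At $\omega=\sqrt{\mu_j}$, the curves $p_j=0$ and $p_N=0$ cross transversally, and all other roots are simple. By a Schur complement in (1.2), near the crossing $P$ is a nonvanishing multiple of
$$(p_j+O(\varepsilon))(p_N+O(\varepsilon))-\varepsilon^2(G_{jN}+O(\varepsilon))^2,$$
with holomorphic error terms. Divide each of the first two factors by $G_{jN}+O(\varepsilon)$. The quotients $u,v$ are local coordinates in a fixed neighbourhood, and the equation becomes $uv=\varepsilon^2$. So, for $\varepsilon\ne0$, the differential of $P$ does not vanish on this part of the curve $P=0$.

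By Hurwitz's theorem, applied to their squared difference, the two nearby roots still coincide somewhere in a small disc around $\sqrt{\mu_j}$. If they were single-valued in that disc, the differential of $P$ would vanish at the coincidence. Hence a loop in the disc exchanges them and fixes the other roots. We have obtained the transposition $(0\ N)$ and, for each $1\le j<N$, one of $(j\ 0)$ and $(j\ N)$. These generate the symmetric group.

Now fix a proper subgroup $\mathfrak G$ of the symmetric group, with the roots labelled at infinity. The invariant polynomials of a finite group separate its orbits. So the monodromy group lies in $\mathfrak G$ if and only if every $\mathfrak G$-invariant polynomial in $z_0,\dots,z_N$ is a polynomial in $\omega$. This means that all its Laurent coefficients of negative order at infinity vanish.

These coefficients are polynomials in $\varepsilon$, because $Q_1$ has simple eigenvalues and does not depend on $\varepsilon$, while $Q_0$ is affine in $\varepsilon$. By the first part of the proof, they do not all vanish identically. Each of the finitely many proper subgroups thus accounts for finitely many $\varepsilon$. ∎

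**Lemma 5.2.** *With all other coefficients fixed, (A3) fails for at most countably many values of $M_\iota$.*

*Proof.* Let $\mathcal N(\omega)$ be the space of solutions $Y=Sg$ satisfying
$$y_0'(L)=0,\qquad y_j(L)=y_j'(L)=0\quad(j\in I).$$
It does not depend on $M_\iota$. Assumption (A3) fails exactly when, for some $\omega>0$, a nonzero $Y\in\mathcal N(\omega)$ satisfies $\ell_\iota Y=0$.

We first show that $\mathcal N(0)=\{0\}$. Put $K=\operatorname{diag}(K_j)$ and $\widetilde G=K^{-1/2}GK^{-1/2}$. At $\omega=0$, the function $v=K^{1/2}y$ solves $v''=\widetilde Gv$ with $v(0)=0$. Hence $v'(L)=\phi(\widetilde G)v(L)$, where $\phi(s)=\sqrt s\coth(L\sqrt s)$ is strictly increasing on $[0,\infty)$.

Both $v(L)$ and $v'(L)$ are multiples of $\mathbf 1_\iota$. If $v(L)\ne0$, then $\mathbf 1_\iota$ is an eigenvector of $\phi(\widetilde G)$, and so of $\widetilde G$. This is impossible, since every column of $G$ has a nonzero off-diagonal entry. Thus $v(L)=v'(L)=0$, and $Y=0$. By analyticity, $\mathcal N(\omega)\ne\{0\}$ only for a discrete set of $\omega$.

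It remains to show that each $\omega>0$ accounts for at most one value of $M_\iota$. Suppose that $Y$ and $\widetilde Y$ correspond to $M_\iota\ne\widetilde M_\iota$. Since $WQ$ is symmetric, Green's identity gives
$$(M_\iota-\widetilde M_\iota)\,\mu\,y_\iota(L)\,\widetilde y_\iota(L)=0.$$
Say $y_\iota(L)=0$. Then $Y'(L)=0$, and $Y(L)$ is a nonzero multiple of $\mathbf 1_0$.

Expand $Y$ in a $W$-orthonormal eigenbasis of $Q$. A component with eigenvalue $z\le0$ solves $v''=-zv$ with $v(0)=v'(L)=0$, so it vanishes. Hence $\mathbf 1_0$ lies in the positive spectral subspace of $Q$. This contradicts $Q_{00}=0$. ∎

## 6. Conclusion

For almost every beam of the form (1.1), any one boundary control can be removed without losing controllability of sufficiently smooth states. The minimal times for this property and for approximate controllability are given by (1.3). For three layers, this answers the two-control question of [4] for the model (1.1), and the two minimal times agree precisely on the Rauzy gasket.

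We have not decided what happens at $T=T_\pm$, nor found the smallest exponent $d$ in Theorem 1.2. The model without rotary inertia is not covered, because two of its wave numbers grow like $\sqrt\omega$. Finally, removing several controls replaces the scalar equation of Section 3 by a system, and it would be interesting to find the algorithm that computes the minimal times in that case.
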